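# Ageing under individually fluctuating comfort levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Sanctis and Galla saw in simulations that the volatility of an El-Farol game drops when the comfort level of each agent fluctuates independently in time. We ask whether the agents in this game ever settle, and prove that below the critical point of the homogeneous model they do not. We treat the on-line game with random information and two unbiased strategies per agent, in the limit of many agents and long times, with strategies averaged over intermediate time windows. The two-time correlation converges to an explicit function of the ratio of the two times. This function is the same for every fixed non-zero amplitude of the fluctuations, and it leaves its plateau with exponent 2/3. At and above the critical point it is constant. In the ageing phase we also compute the response to a random field, and show that the volatility is at most $2\alpha\ln(8/\alpha)$, where $\alpha$ is the number of information patterns per agent. The mechanism is geometrical: the population follows a vertex of the polytope of efficient states which is selected by a random walk.

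## 1. Introduction

Populations of learning agents are usually analysed through their stationary states. The El-Farol bar problem [1] and the Minority Game (MG) [2] are standard examples. In both, $N$ agents repeatedly decide whether to use a resource, and each wants to do so only if the attendance stays below a comfort level. The agents react to one of $P=\alpha N$ public signals. Replica and generating functional calculations [3, 4, 5] locate a transition at a critical value $\alpha_c$. Below $\alpha_c$ the game is *efficient*: the mean attendance equals the comfort level for every signal. There is then a continuum of stationary states, among which the initial condition selects [6].

De Sanctis and Galla [7] found that fixed differences between the comfort levels of the agents remove this transition. Galla and De Martino [8] then argued that, in a large class of games with quenched heterogeneity, an efficient phase needs a finite fraction of agents who share the standard learning rule. Reference [7] also introduces a model in which each agent's comfort level is redrawn independently at every step. This model was only simulated. It showed low volatility, unusually slow equilibration, and little dependence on the amplitude $\varepsilon$ of the fluctuations. We know of no later theory for it.

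Our first purpose is to find out whether this model equilibrates at all. We show that for $\alpha<\alpha_c$ it *ages*: a game that has run for a time $t$ rearranges its strategies over a further time of order $t$. We obtain the joint law of the window-averaged strategies at any finite number of times. The result holds for the original discrete process, and $t/N$ may diverge at any rate as $N\to\infty$.

Our second purpose concerns the classification of MGs proposed in [7]. That paper asks for a model whose scores leave the span of the strategy vectors, but in which the fraction $\phi$ of frozen agents nevertheless reaches $1-\alpha$. The model with fluctuating levels has this property for all $\alpha\le\alpha_c$, if freezing is measured within a window.

Ageing has been reported for learning in a spin-glass game [9] and for population dynamics near extinction [10]. Payoff noise is also known to push regularised learning towards pure strategies [11]. Here ageing occurs within a convex set of optimal states, which allows an exact and rigorous solution. The value of $\alpha_c$ and the order parameters above it are those found in [3, 4, 5]. The new results are those on the ageing phase.

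## 2. Definition of the model

We use the model of [7, section 4.3]. Agent $i$ holds two tables $R^\mu_{i,\pm}$, $\mu=1,\dots,P$, whose entries are independent uniform signs. Put
$$\xi_i^\mu=\tfrac12(R^\mu_{i,+}-R^\mu_{i,-}),\qquad \omega_i^\mu=\tfrac12(R^\mu_{i,+}+R^\mu_{i,-}).$$
At time $t$ a signal $\mu(t)$ is drawn uniformly. The comfort level of agent $i$ is $\lambda_0+\varepsilon\zeta_i(t)$, where $\zeta_i(t)$ is a uniform sign. All these variables are independent. The parameters $\alpha>0$, $\varepsilon>0$ and $\lambda_0\in\mathbb R$ do not depend on $N$.

Each agent has a score difference $q_i(t)$ and uses the table $s_i(t)=\operatorname{sgn}q_i(t)$, with $\operatorname{sgn}0=1$. The attendance and the learning rule are
$$A(t)=\frac1{\sqrt N}\sum_i\big[\omega_i^{\mu(t)}+\xi_i^{\mu(t)}s_i(t)\big],\qquad q_i(t+1)=q_i(t)-\xi_i^{\mu(t)}\big[A(t)-\lambda_0-\varepsilon\zeta_i(t)\big].\tag{1}$$
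The initial scores are deterministic.

Let $I=[-1,1]$. For a profile of mixed strategies $m\in I^N$, define the excess attendance $a(m)\in\mathbb R^P$ and the predictability $H(m)$ by
$$a^\mu(m)=\frac1{\sqrt N}\sum_i(\omega_i^\mu+\xi_i^\mu m_i)-\lambda_0,\qquad H(m)=\frac{|a(m)|^2}{P}.$$
The efficient states form the polytope $K=\{m\in I^N:a(m)=0\}$, which may be empty. We write $|\cdot|$ for the Euclidean norm, and for vectors in $\mathbb R^N$ we put $(x,y)=x\cdot y/N$ and $Q(m)=(m,m)$.

To remove the fast switching between tables we average over a window:
$$\bar s(t)=\frac1L\sum_{u=t}^{t+L-1}s(u),\qquad \sigma^2(t)=\frac1L\sum_{u=t}^{t+L-1}[A(u)-\lambda_0]^2 .$$
The volatility $\sigma^2(t)$ is measured about $\lambda_0$, so it also bounds the variance of the attendance in the window. Both $t$ and $L$ depend on $N$. We call the window **admissible** if, as $N\to\infty$,
$$t/N\to\infty,\qquad N^{1/4}t^{3/4}\ll L\ll t,\qquad |q(0)|^2\ll Nt .\tag{2}$$
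Here $x\ll y$ means $x/y\to0$. Condition (2) implies $L\gg\sqrt{Nt}\gg N$.

Limits of random quantities are in probability, over both the tables and the dynamics, and $o_P$, $O_P$ have their usual meaning. The abbreviation w.h.p. means with probability tending to one, and $B$ denotes constants independent of $N$. Let $\Xi$ be the $P\times N$ matrix $(\xi_i^\mu)$. By the standard norm bound for matrices with independent centred subgaussian entries and the law of large numbers, w.h.p.
$$\|\Xi\|\le B\sqrt N,\qquad \max_{m\in I^N}|a(m)|\le B\sqrt N .\tag{3}$$

## 3. Statistical mechanics analysis

### 3.1. The effective agent

Put $b=1+2\lambda_0^2$ and $f(x)=\max\{-1,\min\{1,x\}\}$. For a centred Gaussian variable $x$ of variance $v$, let
$$p(v)=\mathbb P(|x|<1),\qquad c(v)=\mathbb E f(x)^2,\qquad D(v)=vp(v)-c(v)=\mathbb E(|x|-1)_+ .$$
The last equality uses $\mathbb E\,xf(x)=vp(v)$. The function $p$ decreases strictly from 1 to 0, and $D$ increases strictly from 0 to $\infty$. The critical point is defined by
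$$D(v_c)=b,\qquad \alpha_c=p(v_c).$$
For $\lambda_0=0$ this gives the familiar value $0.3374\ldots$ We now fix $v$ and a parameter $\gamma\ge0$.

- For $\alpha<\alpha_c$, let $p(v)=\alpha$ and $\alpha\gamma^2=D(v)-b$. Then $v>v_c$ and $\gamma>0$.
- For $\alpha\ge\alpha_c$, let $\alpha v=b+c(v)$ and $\gamma=0$. The function $[b+c(v)]/v$ decreases strictly from $\infty$ to 0 and equals $\alpha_c$ at $v_c$. So $v$ is unique and $v\le v_c$. Hence $D(v)\le b$, which gives $p(v)\le\alpha$.

From now on $p$ and $c$ denote the values at this $v$. In both cases
$$v=\gamma^2+(b+c)/\alpha,\qquad p\le\alpha .\tag{4}$$

Let $\Psi(k)=\mathbb E f(x)f(x')$, where $x,x'$ are centred and jointly Gaussian, with variance $v$ and covariance $k\in[0,v]$. Then $\Psi(0)=0$ and $\Psi(v)=c$. For $k<v$, Gaussian integration by parts gives $\Psi'(k)=\mathbb P(|x|<1,|x'|<1)\in(0,p)$. For $r\in[0,1]$ put
$$T_r(k)=r\gamma^2+\frac{b+\Psi(k)}{\alpha}.\tag{5}$$
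By (4), $T_r$ is an increasing map of $[0,v]$ into itself, and $k-T_r(k)$ is strictly increasing. It therefore has a unique fixed point $k(r)$, which attracts every orbit. Note that $k(1)=v$.

**Theorem 1.** *Fix $n$ and take admissible windows starting at $t_1,\dots,t_n$. Suppose that $\min(t_\nu,t_{\nu'})/\max(t_\nu,t_{\nu'})\to\theta_{\nu\nu'}\in[0,1]$ for all $\nu,\nu'$. Then for every continuous $\psi:I^n\to\mathbb R$,*
$$\frac1N\sum_i\psi\big(\bar s_i(t_1),\dots,\bar s_i(t_n)\big)\longrightarrow\mathbb E\,\psi\big(f(x_1),\dots,f(x_n)\big),$$
*where $(x_\nu)$ is a centred Gaussian vector with $\mathbb E\,x_\nu x_{\nu'}=k(\sqrt{\theta_{\nu\nu'}})$. Moreover*
$$H(\bar s(t_\nu))\longrightarrow H_*:=\tfrac12(b+c)(1-p/\alpha)^2 .$$

The effective agent is thus a clipped Gaussian process which is stationary in $\ln t$. Its law does not involve $\varepsilon$. For $\alpha\le\alpha_c$ we have $H_*=0$, so the efficient phase survives the fluctuations.

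### 3.2. An auxiliary static problem

Let $z_1,\dots,z_n\in\mathbb R^N$ be independent of the tables. Assume that the rows $(z_{1i},\dots,z_{ni})$ are independent centred Gaussian vectors, with unit variances and correlations $r_{\nu\nu'}\in[0,1]$. For $z$ equal to one of the $z_\nu$, define a convex function on $I^N$ and a constant by
$$E_z(m)=\sqrt{2(b+c)H(m)}-\gamma\,(z,m),\qquad e_*=b+c-vp .$$
A random $m\in I^N$ is a *near-minimiser* if $E_z(m)\le e_*+o_P(1)$. It may depend on the tables, on $z$ and on any further randomness.

**Proposition 2.**

*(i) $\min_{I^N}E_z\to e_*$.*

*(ii) Any two near-minimisers of $E_z$ are at distance $o_P(\sqrt N)$. Each satisfies $H(m)\to H_*$ and $(z,m)\to\gamma p$.*

*(iii) Let $m_\nu$ be a near-minimiser of $E_{z_\nu}$ for each $\nu$, and let $\psi$ be continuous. Then $N^{-1}\sum_i\psi(m_{1i},\dots,m_{ni})\to\mathbb E\,\psi(f(x_1),\dots,f(x_n))$, where $(x_\nu)$ is centred Gaussian with covariances $k(r_{\nu\nu'})$.*

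*(iv) If $\alpha<\alpha_c$, there is $\kappa>0$ such that w.h.p. $a(I^N)$ contains the ball of radius $\kappa\sqrt N$ about the origin.*

The proof is given in the appendix.

### 3.3. Proof of Theorem 1

We show that each $\bar s(t_\nu)$ is a near-minimiser, with $z_\nu$ given by the accumulated fluctuations
$$W_i(t)=\sum_{u<t}\xi_i^{\mu(u)}\zeta_i(u).$$

**Step 1: Gaussian approximation.** Given the tables and the signals, the non-zero terms of these sums are independent uniform signs. Hence $W_i(t)=S_i(n_i(t))$, where $n_i(t)=\sum_{u<t}(\xi_i^{\mu(u)})^2$ and the $S_i$ are independent simple random walks, independent of the tables and signals. (If an agent has only finitely many non-zero terms, we extend the walk with fresh signs.)

The variable $n_i(t)$ has mean $t/2$ and variance at most $t/4+t^2/(4P)$. So
$$\mathbb E\big[W_i(t)-S_i(\lfloor t/2\rfloor)\big]^2=\mathbb E\big|n_i(t)-\lfloor t/2\rfloor\big|=o(t).$$
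The vector with entries $S_i(\lfloor t_\nu/2\rfloor)/\sqrt{t_\nu/2}$ converges in law, together with its second moments, to a Gaussian vector with correlations $r_{\nu\nu'}=\sqrt{\theta_{\nu\nu'}}$. It can therefore be coupled to that Gaussian vector with vanishing mean square error. Doing this independently for each $i$ gives vectors $z_\nu$ as in section 3.2, with
$$\big|W(t_\nu)/\sqrt{t_\nu/2}-z_\nu\big|=o_P(\sqrt N).\tag{6}$$
We now consider one window and drop the index $\nu$. We work with tables satisfying (3) and, if $\alpha<\alpha_c$, the conclusion of Proposition 2(iv).

**Step 2: the basic inequality.** Let $e_\mu$ be the coordinate vectors of $\mathbb R^P$, and set
$$Y(u)=\frac1P\sum_{u'<u}a(s(u')),\qquad M(u)=\sum_{u'<u}e_{\mu(u')}\,a^{\mu(u')}(s(u'))-Y(u).$$
Summing (1) gives
$$q(u)=U(u)-\Xi^TY(u),\qquad U(u)=q(0)+\varepsilon W(u)-\Xi^TM(u).$$
Given the tables, $M$ and $U$ are martingales. By (3), their increments have mean square at most $B$ and $BN$ respectively. Doob's inequality and (2) give
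$$U^*:=\max_{u\le2t}|U(u)|=O_P(\sqrt{Nt}),\quad \max_{t\le u\le t+L}|U(u)-U(t)|=O_P(\sqrt{NL}),\quad |M(t)|=O_P(\sqrt t).\tag{7}$$
Since $s=\operatorname{sgn}q$, we have $(s(u)-m)\cdot q(u)\ge0$ for every $m\in I^N$. For $u\le 2t$ this reads
$$[a(s(u))-a(m)]\cdot Y(u)\le\frac{(s(u)-m)\cdot U(u)}{\sqrt N}\le2U^* .\tag{8}$$
We use (8) as in the regret analysis of gradient methods [12].

**Step 3: the predictability is minimised.** Let $a_*$ be the point of the convex set $a(I^N)$ nearest to the origin. Then $[a(m)-a_*]\cdot a_*\ge0$ for all $m\in I^N$. Put $\tilde Y(u)=Y(u)-ua_*/P$. Choosing $m$ in (8) with $a(m)=a_*$ gives $[a(s(u))-a_*]\cdot\tilde Y(u)\le2U^*$, and therefore
$$|\tilde Y(u+1)|^2\le|\tilde Y(u)|^2+4U^*/P+B/N .$$
It follows that $\max_{u\le2t}|\tilde Y(u)|=O_P(t^{3/4}N^{-1/4})$. By (2),
$$|a(\bar s)-a_*|=\frac PL\,|\tilde Y(t+L)-\tilde Y(t)|=o_P(\sqrt N).\tag{9}$$
If $\alpha\ge\alpha_c$, then $E_z$ is a multiple of $\sqrt H$. So $\bar s$ is a near-minimiser, by (9) and Proposition 2(i). In the next two steps we assume $\alpha<\alpha_c$, so that $a_*=0$.

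**Step 4: selection among the efficient states.** If $Y(u)\ne0$, Proposition 2(iv) lets us choose $m$ in (8) with $a(m)=-\kappa\sqrt N\,Y(u)/|Y(u)|$. This gives
$$a(s(u))\cdot Y(u)\le2U^*-\kappa\sqrt N\,|Y(u)| .$$
Hence $|Y|^2$ grows by at most $B/N$ in any step which starts from $|Y|\ge2U^*/(\kappa\sqrt N)$. Every step of $Y$ has length at most $B/\sqrt N$. Together with (7), these two facts yield $\max_{u\le2t}|Y(u)|=O_P(\sqrt t)$.

Now take $m\in K$ and average the first inequality of (8) over the window. Uniformly in $m$,
$$\frac1L\sum_{u=t}^{t+L-1}(s(u)-m)\cdot U(u)\ \ge\ \frac{P\sqrt N}{2L}\Big[|Y(t+L)|^2-|Y(t)|^2-\frac{BL}{N}\Big]\ \ge\ -O_P\Big(\frac{N^{3/2}t}{L}\Big).$$
The last expression is $o_P(N\sqrt t)$, because $L\gg\sqrt{Nt}$. On the left we replace $U(u)$ by $\varepsilon W(t)$. This produces three errors.

- Replacing $U(u)$ by $U(t)$ costs $O_P(N\sqrt L)$, by (7).
- Dropping $q(0)$ costs at most $2\sqrt N|q(0)|$.
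- Dropping $\Xi^TM(t)$ costs $\sqrt N\,|a(\bar s)\cdot M(t)|$, since $a(m)=0$.

Each is $o_P(N\sqrt t)$, by (2), (7) and (9). Using (6), we conclude that
$$(z,\bar s)\ge\max_{m\in K}(z,m)-o_P(1).\tag{10}$$

**Step 5: the value of the maximum.** Let $\hat m$ minimise $E_z$. By Proposition 2(i) and (ii), $(z,\hat m)\to\alpha\gamma$ and $\delta:=|a(\hat m)|/(\kappa\sqrt N)\to0$. By (iv) there is $m'\in I^N$ with $\delta\,a(m')=-a(\hat m)$. The point $(\hat m+\delta m')/(1+\delta)$ lies in $K$ and is within $2\delta\sqrt N$ of $\hat m$. Hence
$$\max_{m\in K}(z,m)\ge\alpha\gamma-o_P(1).\tag{11}$$
Equations (9)–(11) give $E_z(\bar s)\le-\alpha\gamma^2+o_P(1)$. By (4) and $p=\alpha$, we have $-\alpha\gamma^2=e_*$.

In both phases each $\bar s(t_\nu)$ is therefore a near-minimiser of $E_{z_\nu}$. The theorem follows from Proposition 2(ii) and (iii). ∎

## 4. Results

All windows in this section and the next are admissible.

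### 4.1. The correlation function

If $t'/t\to\theta\in[0,1]$, Theorem 1 gives
$$\frac1N\sum_i\bar s_i(t)\,\bar s_i(t')\longrightarrow\mathcal C(\theta):=\Psi\big(k(\sqrt\theta)\big).$$
Below $\alpha_c$ one thus solves $\operatorname{erf}(1/\sqrt{2v})=\alpha$ for $v$, and then
$$\mathcal C=\Psi(k),\qquad \alpha k=b+\mathcal C+\sqrt\theta\,(\alpha v-b-c).\tag{12}$$

**Corollary 3.** *For $\alpha\ge\alpha_c$, $\mathcal C(\theta)=c$ for all $\theta$. For $\alpha<\alpha_c$ the following hold.*

*(i) $\mathcal C$ is continuous and strictly increasing, with $\mathcal C(0)>0$ and $\mathcal C(1)=c$.*

*(ii) As $\theta\uparrow1$ at fixed $\alpha$, and also as $\alpha\uparrow\alpha_c$ at fixed $\theta<1$,*
$$c-\mathcal C(\theta)\sim\alpha\Big[\frac{3\pi}{4}\sqrt{2v}\;e^{1/(2v)}\,\alpha\gamma^2\,(1-\sqrt\theta)\Big]^{2/3}.\tag{13}$$
*In particular, $c-\mathcal C(0)$ vanishes like $(\alpha_c-\alpha)^{2/3}$.*

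*(iii) As $\alpha\to0$, $\mathcal C(\theta)\to\frac2\pi\arcsin\sqrt\theta$.*

*Proof.* If $\gamma=0$, then $T_r=T_1$ and $k(r)=v$ for all $r$. Now let $\alpha<\alpha_c$. Subtracting the fixed point equation from (4) gives, for $k=k(\sqrt\theta)$,
$$\int_k^v[\alpha-\Psi'(y)]\,dy=\alpha\gamma^2(1-\sqrt\theta).\tag{14}$$
The integrand is positive and $k\ge b/\alpha>0$, which proves (i).

Since $f''=\delta_{-1}-\delta_1$, a second Gaussian integration by parts gives
$$\Psi''(y)=\frac{e^{-1/(v+y)}-e^{-1/(v-y)}}{\pi\sqrt{v^2-y^2}} .$$
We also have $\Psi'(v^-)=p=\alpha$. So as $k\uparrow v$, the left side of (14) is asymptotic to
$$\frac{4\,e^{-1/(2v)}}{3\pi\sqrt{2v}}\,(v-k)^{3/2},$$
while $c-\Psi(k)\sim\alpha(v-k)$. Both estimates are uniform for $v$ in compact subsets of $(0,\infty)$, and (13) follows. The factor $\alpha\gamma^2=D(v)-b$ vanishes linearly at $\alpha_c$, because $D'>0$ and $p'<0$.

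As $\alpha\to0$, both $v$ and $\alpha v=D(v)+c$ diverge. Then (12) gives $k/v\to\sqrt\theta$. Hence $\Psi(k)$ tends to the correlation of the signs of two Gaussian variables with correlation $\sqrt\theta$, which proves (iii). ∎

For example, at $\lambda_0=0$ and $\alpha=0.1$ one finds $c\approx0.93$, $\mathcal C(1/2)\approx0.52$ and $\mathcal C(0)\approx0.11$. Doubling the age of the game removes almost half of the correlation, however small the fixed amplitude $\varepsilon$ is.

### 4.2. Frozen agents

The limiting law of $\bar s_i(t)$ puts mass $\phi=1-p$ on $\{-1,1\}$. We call $\phi$ the fraction of agents frozen within a window. It equals $1-\alpha$ for all $\alpha\le\alpha_c$. In the ageing phase this freezing is temporary.

**Corollary 4.** *Let $\alpha<\alpha_c$, $t/N\to\infty$, $|q(0)|^2\ll Nt$ and $t'/t\to\infty$. Then the fraction of agents who use a single table throughout $[t,t']$ tends to zero.*

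*Proof.* Fix $n$, and place $n$ admissible windows in $[t,t']$ with $\theta_{\nu\nu'}=0$ for $\nu\ne\nu'$. An agent who never switches has $|\bar s_i(t_\nu)|=1$ for all $\nu$. This is a closed condition, so by Theorem 1 the fraction of such agents is at most $\mathbb P(\min_\nu|x_\nu|\ge1)+o_P(1)$. Each $x_\nu$ is the sum of a common Gaussian variable and an independent one of variance $v-k(0)>0$. The probability therefore tends to zero as $n\to\infty$. ∎

### 4.3. Response

Add a field $h(u)g_i$ to the update of $q_i$ at time $u$. Here the $g_i$ are standard Gaussian variables, independent of each other and of the tables, signals and comfort levels. The amplitudes $h(u)\ge0$ are deterministic and vanish for $u\ge t$.

**Corollary 5.** *Let $\alpha<\alpha_c$ and $\sum_uh(u)=\eta\,\varepsilon\sqrt{t/2}$, with $\eta\ge0$ fixed. Then*
$$\frac1N\sum_ig_i\,\bar s_i(t)\longrightarrow\frac{\alpha\gamma\,\eta}{\sqrt{1+\eta^2}}.$$

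*Proof.* The field adds to $U$ a term of norm $O_P(\sqrt{Nt})$ which is constant during the window. Steps 2–5 of section 3.3 therefore apply with $z$ replaced by the standard Gaussian vector $z'=(z+\eta g)/\sqrt{1+\eta^2}$. So $\bar s(t)$ is within $o_P(\sqrt N)$ of a minimiser $\hat m$ of $E_{z'}$, which we choose as a function of $z'$ and the tables.

Write $g=(\eta z'+g')/\sqrt{1+\eta^2}$. The vector $g'$ is standard Gaussian and independent of $z'$ and the tables. Hence $(g',\hat m)\to0$, while $(z',\hat m)\to\alpha\gamma$. ∎

The effect of a perturbation does not depend on when it was applied. For a constant field of the natural size, $h(u)=h/\sqrt N$, the slope of the limit at $\eta=0$ corresponds to an integrated response
$$\chi(t)=\frac{\alpha\gamma}{\varepsilon}\sqrt{\frac{2t}{N}},$$
which diverges with the age of the game.

### 4.4. Volatility

With a common comfort level and unbiased initial scores, the volatility is found to diverge as $\alpha\to0$ [4, 7]. Individual fluctuations of any fixed amplitude make it vanish in this limit.

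**Corollary 6.** *For $\alpha<\alpha_c$,*
$$\sigma^2(t)\le2(1-c)\ln(8/\alpha)+o_P(1)\le2\alpha\ln(8/\alpha)+o_P(1).$$

*Proof.* Given the tables and the past, $[A(u)-\lambda_0]^2$ has mean $H(s(u))$. By (3) its variance is at most $|a(s(u))|^4/P\le BN$. Since $L\gg N$ and $H(\bar s)\to0$,
$$\sigma^2(t)=\frac1L\sum_uH(s(u))+o_P(1)=\frac1{2L^2}\sum_{u,u'}\frac{|\Xi(s(u)-s(u'))|^2}{NP}+o_P(1),\tag{15}$$
where the sums run over the window. For each agent,
$$\frac1{2L^2}\sum_{u,u'}[s_i(u)-s_i(u')]^2=1-\bar s_i^2 .\tag{16}$$
Let $F$ be a set of $P$ agents with the smallest values of $|\bar s_i|$. Because $\phi=1-\alpha$, Theorem 1 gives $\sum_{i\notin F}(1-\bar s_i^2)=o_P(N)$. By (3), (16) and the Cauchy–Schwarz inequality, restricting $s(u)-s(u')$ to $F$ changes (15) by $o_P(1)$.

The restricted vectors lie in $\{0,\pm2\}^N$ and have at most $P$ non-zero entries. There are at most $(2e/\alpha)^P$ such vectors $d$. We have $\mathbb E\,e^{y\xi_i^\mu}=\cosh^2(y/2)\le e^{y^2/4}$, which implies $\mathbb E\exp[(\Xi d)_\mu^2/(2|d|^2)]\le\sqrt2$ for each fixed $d\neq0$. Markov's inequality then gives
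$$\mathbb P\big(|\Xi d|^2>2P|d|^2\ln(8/\alpha)\big)\le(\sqrt2\,\alpha/8)^P .$$
Since $2\sqrt2\,e<8$, w.h.p. this event occurs for none of these $d$. Equations (15) and (16) now give $\sigma^2(t)\le2\ln(8/\alpha)[1-Q(\bar s)]+o_P(1)$. Finally, $Q(\bar s)\to c\ge1-\alpha$. ∎

## 5. Geometrical interpretation of the phase transition

Let $V$ be the span of the $P$ vectors $(\xi_1^\mu,\dots,\xi_N^\mu)$. If all agents share one comfort level, whether constant or fluctuating, every increment of $q$ lies in $V$. The component of $q$ orthogonal to $V$ is then conserved [6, 7]. With individual fluctuations this component performs a random walk, namely the projection of $\varepsilon W(t)$, and no feedback acts on it. The walk determines the state of the population.

**Corollary 7.** *For $\alpha<\alpha_c$, the profile $\bar s(t)$ is within $o_P(\sqrt N)$ of any maximiser of $W(t)\cdot m$ over $m\in K$.*

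*Proof.* Such a maximiser has $H=0$. By (6) and (11) it is a near-minimiser of $E_z$. So is $\bar s(t)$, and Proposition 2(ii) applies. ∎

This picture explains the results of section 4. A maximiser depends only on the direction of the walk, so $\varepsilon$ drops out. The direction of a random walk changes over times comparable to its age, so the system ages. The maximum is attained at a vertex of $K$, and a vertex has at most $P$ coordinates inside $(-1,1)$. So only a fraction $\alpha$ of the agents contributes to the volatility. Above $\alpha_c$ the minimisers of $H$ coincide up to $o_P(\sqrt N)$, and the walk has nothing to select.

The condition $\phi=1-\alpha$, which marks the critical point of the standard MG, here holds throughout the ageing phase. It is equivalent to $\Psi'(v^-)=\alpha$. It therefore cancels the linear term in (14), and this produces the exponent 2/3.

No finite fraction of the agents shares a sequence of comfort levels, and the scores are not confined to $q(0)+V$. The game nevertheless has an efficient phase with unbounded integrated response. The *mean* increments of $q$ do lie in $V$. This suggests that, for time-dependent heterogeneity, the criteria of [7, 8] should be applied to the mean increments.

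## 6. Concluding remarks

Individually fluctuating comfort levels leave the transition of the El-Farol game at the critical point of the homogeneous model, and turn the efficient phase into an ageing phase. Their effect on the volatility resembles that of fixed heterogeneous levels, but the two-time correlation shows that no stationary state is reached. Equation (12) has no adjustable parameter and can be tested directly in simulations.

Two matters remain open. We have only bounded the volatility, whose exact value depends on the fast motion within a window and may depend on $\varepsilon$. Our proof also uses independent signals, so it does not cover games driven by the true history of attendances.

## Appendix: Proof of Proposition 2

We first treat the *Gaussian model*, in which the $R^\mu_{i,\pm}$ are independent standard Gaussian variables. In that model
$$a(m)=\Gamma m/\sqrt{2N}+w,$$
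where $\Gamma$ is a $P\times N$ standard Gaussian matrix. The vector $w$ is independent of $\Gamma$ and has independent Gaussian entries with $2\,\mathbb E\,w_\mu^2=b$. The bounds (3) hold here too. We then transfer the conclusions to binary tables.

### A.1. A lower bound in the Gaussian model

Put
$$\Delta(Q)=\sqrt{(b+c)(b+Q)}-b-\sqrt{cQ},\qquad\Theta(m)=e_*+\Delta(Q(m))+\gamma\,(z,m).$$
By the Cauchy–Schwarz inequality, $\Delta\ge0$, with equality only at $Q=c$. We claim that, uniformly in $m\in I^N$,
$$\sqrt{2(b+c)H(m)}\ge\Theta(m)-o_P(1).\tag{A1}$$

We use Gordon's inequality [13], in the form of [14, Theorem 3(i)]. For compact sets of $m$ and $y$, a continuous function $\Phi$, and independent standard Gaussian vectors $g\in\mathbb R^P$ and $g'\in\mathbb R^N$, it states that
$$\mathbb P\Big(\min_m\max_y\,[y\cdot\Gamma m+\Phi(m,y)]<\ell\Big)\le2\,\mathbb P\Big(\min_m\max_y\,\big[|m|\,g\cdot y-|y|\,g'\cdot m+\Phi(m,y)\big]\le\ell\Big).$$
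Condition on $w$ and $z$, and write $|a(m)|=\max_{|y|=1}y\cdot a(m)$. It then suffices to prove (A1) with $\sqrt{2H(m)}$ replaced by
$$\frac{\big|\sqrt{Q(m)}\,g+\sqrt2\,w\big|}{\sqrt P}-\frac{(g',m)}{\sqrt\alpha}=\sqrt{b+Q(m)}-\frac{(g',m)}{\sqrt\alpha}+o_P(1),\tag{A2}$$
where the error is uniform in $m$.

Let $x=\sqrt{(b+c)/\alpha}\;g'+\gamma z$. By (4) its entries are independent Gaussian variables of variance $v$. The vector $f(x)$ is the projection of $x$ onto $I^N$, so $(x-f(x),m-f(x))\le0$. Hence
$$(x,m)\le(x-f(x),f(x))+(f(x),m)\le vp-c+\sqrt{c\,Q(m)}+o_P(1).$$
Multiplying (A2) by $\sqrt{b+c}$ gives $\sqrt{(b+c)(b+Q(m))}-(x,m)+\gamma(z,m)+o_P(1)$. By the last display this is at least $\Theta(m)-o_P(1)$, which proves (A1).

### A.2. Constructing near-minimisers in the Gaussian model

We use an approximate message passing iteration [15, 16]. Its use for identifying the solution of a convex problem follows [17].

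Put $X=\Gamma/\sqrt P$ and $\tilde w=\sqrt{2/\alpha}\,w$, so that $Xm+\tilde w=\sqrt{2/\alpha}\,a(m)$. Start from $x_\nu^0=\sqrt v\,z_\nu$ and $y_\nu^{-1}=0$, and iterate
$$m_\nu^j=f(x_\nu^j),\qquad y_\nu^j=Xm_\nu^j+\tilde w+\pi_\nu^j\,y_\nu^{j-1},\qquad x_\nu^{j+1}=m_\nu^j-X^Ty_\nu^j+\gamma z_\nu ,$$
where $\pi_\nu^j=P^{-1}\#\{i:|x^j_{\nu i}|<1\}$.

We apply the state evolution theorem of [18], in its version for matrix-valued iterates ([19]; [20, Theorem 1 and section 3.3]). For a fixed number of steps of this iteration it states the following.

> Empirical averages of pseudo-Lipschitz functions of the rows $(z_{\nu i},x^j_{\nu i})_{\nu,j}$ converge to expectations under a centred Gaussian law. Under this law the variables $x_\nu^{j+1}-\gamma z_\nu$, $j\ge0$, are independent of $(z_1,\dots,z_n)$ and have covariances
> $$\Sigma_{\nu\nu'}^{jl}=\big[b+\mathbb E f(x_\nu^j)f(x_{\nu'}^l)\big]/\alpha .$$
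> Moreover $y_\nu^j\cdot y_{\nu'}^l/P\to\Sigma^{jl}_{\nu\nu'}$.

By (4) and induction, every $x_\nu^j$ has variance $v$ under the limiting law. So $\pi_\nu^j\to p/\alpha$, and $(z_\nu,m_\nu^j)\to\gamma p$ for $j\ge1$. Two sequences of covariances are orbits of the maps (5).

- The sequence $\mathbb E\,x_\nu^jx_{\nu'}^j$ is the orbit of $r_{\nu\nu'}v$ under $T_{r_{\nu\nu'}}$. It converges to $k(r_{\nu\nu'})$. In particular these limits form a covariance matrix.
- The sequence $\mathbb E\,x_\nu^jx_\nu^{j+1}$ is the orbit of $\gamma\sqrt v\in[0,v]$ under $T_1$. It converges to $v$.

Let $N\to\infty$ and then $j\to\infty$. The second statement gives $|y_\nu^j-y_\nu^{j-1}|^2/P\to0$, while $|y^j_\nu|^2/P\to(b+c)/\alpha$. Therefore
$$H(m_\nu^j)=\frac{\alpha}{2P}\,\big|y_\nu^j-\pi_\nu^jy_\nu^{j-1}\big|^2\longrightarrow\tfrac12(b+c)(1-p/\alpha)^2=H_* .$$

Fix a continuous $\psi$ and $\delta>0$. Let $S_\delta$ be the set of $(m_1,\dots,m_n)\in(I^N)^n$ such that $|(z_\nu,m_\nu)-\gamma p|\le\delta$ for all $\nu$, and such that the empirical average of $\psi$ is within $\delta$ of the limit claimed in (iii). This set does not depend on the tables. Taking $j$ large, and approximating $\psi$ uniformly by Lipschitz functions, we have shown that for every $\delta>0$, w.h.p.
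$$\inf_{S_\delta}\sum_\nu H(m_\nu)\le nH_*+\delta .\tag{A3}$$
Here and below $\inf\emptyset=\infty$.

### A.3. Transfer to binary tables

We use Lindeberg's replacement method, in the manner of [21].

**Lemma 8.** *Fix $n$ and $\delta>0$. For $S\subset(I^N)^n$, let $F_S=\inf_S\sum_\nu H(m_\nu)$ for binary tables, and let $\hat F_S$ be the same quantity in the Gaussian model. Uniformly in deterministic $S$ and $\ell$,*
$$\mathbb P(F_S\le\ell)\le\mathbb P(\hat F_S\le\ell+\delta)+o(1).$$
*The same holds with the two models exchanged.*

*Proof.* We may assume $S\neq\emptyset$. On the event (3), $H$ is Lipschitz in the maximum norm with a constant independent of $N$. At the cost of an arbitrarily small fixed error, we may therefore replace $S$ by a net $S'\subset S$ with at most $e^{BN}$ points. Put
$$V_\mu=\sum_\nu a^\mu(m_\nu)^2,\qquad F=-\frac1{\beta P}\ln\sum_{S'}\exp\Big(-\beta\sum_\mu V_\mu\Big).$$
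This differs from the minimum over $S'$ by at most $B/(\alpha\beta)$. It therefore suffices to show, for fixed $\beta$ and any bounded $\varphi$ with three bounded derivatives, that $\mathbb E\varphi(F)$ differs by $o(1)$ between the two models.

We replace the $2NP$ table entries one at a time. The entry $R=R^\mu_{i,\pm}$ enters only $a^\mu$. It does so linearly, with coefficient $(1\pm m_i)/(2\sqrt N)$. Hence
$$|\partial_RV_\mu|\le2\sqrt{nV_\mu/N},\qquad|\partial_R^2V_\mu|\le2n/N,\qquad\partial_R^3V_\mu=0 .$$
Let $\langle\cdot\rangle$ be the Gibbs average associated with $F$. Differentiation gives $|\partial_R^jF|\le BN^{-1-j/2}\langle(1+V_\mu)^{j/2}\rangle$ for $j=1,2,3$. So
$$|\partial_R^3\varphi(F)|\le BN^{-5/2}\big\langle(1+V_\mu)^{3/2}\big\rangle .$$

Let $\langle\cdot\rangle_0$ be the Gibbs average with the term $V_\mu$ omitted. An increasing and a decreasing function of the same variable are negatively correlated, so
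$$\big\langle(1+V_\mu)^{3/2}\big\rangle=\frac{\langle(1+V_\mu)^{3/2}e^{-\beta V_\mu}\rangle_0}{\langle e^{-\beta V_\mu}\rangle_0}\le\big\langle(1+V_\mu)^{3/2}\big\rangle_0 .$$
The measure $\langle\cdot\rangle_0$ is independent of the entries with index $\mu$. The expectation of the right side over all entries other than $R$ is therefore at most $B(1+|R|^3)$.

The two laws of $R$ have the same first two moments. By Taylor's formula, each replacement changes $\mathbb E\varphi(F)$ by $O(N^{-5/2})$. The total change is $O(N^{-1/2})$. ∎

We apply the lemma conditionally on the $z_\nu$. It transfers (A3), since $\delta$ is arbitrary there and $S_\delta$ increases with $\delta$.

To transfer (A1), note that $\Theta$ does not depend on the tables and is w.h.p. bounded by a constant. By using a finite grid of levels $\ell$, we see that (A1) is equivalent to the statement that, for every fixed $\ell>0$,
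$$\inf_{\{m:\,\Theta(m)\ge\ell\}}H\ge\frac{\ell^2}{2(b+c)}-o_P(1).$$
The lemma transfers this statement. Thus (A1) and (A3) both hold for binary tables.

### A.4. Proof of (i)–(iii)

Inequality (A1) says that, uniformly in $m$,
$$E_z(m)\ge e_*+\Delta(Q(m))-o_P(1).\tag{A4}$$
We also have $\min H\ge H_*-o_P(1)$. This is trivial if $H_*=0$. Otherwise $\gamma=0$ and $e_*=(b+c)(1-p/\alpha)$, and it follows from (A4).

Now let $\delta$ tend to zero sufficiently slowly in (A3). We obtain vectors $m_\nu$ with $H(m_\nu)\to H_*$, with $(z_\nu,m_\nu)\to\gamma p$, and with the required limit for the average of $\psi$. By (4),
$$E_{z_\nu}(m_\nu)\to(b+c)(1-p/\alpha)-\gamma^2p=e_* .$$
So these vectors are near-minimisers. Together with (A4), this proves (i).

If $m$ and $m'$ are near-minimisers of $E_z$, then so is their midpoint, by convexity. By (A4), $Q\to c$ at all three points. Hence
$$Q(m-m')=2Q(m)+2Q(m')-4Q\big(\tfrac12(m+m')\big)\to0 .$$
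Every near-minimiser of $E_{z_\nu}$ is thus within $o_P(\sqrt N)$ of the vector $m_\nu$ just constructed. Statements (ii) and (iii) follow from (3) and the uniform continuity of $\psi$.

### A.5. Proof of (iv)

The critical point depends continuously on $b$. We can therefore choose $\rho\in(0,1)$ such that $\alpha$ is still subcritical when $b$ is replaced by $b/\rho^2$. In the Gaussian model, $a(\rho m)/\rho=\Gamma m/\sqrt{2N}+w/\rho$. Section A.2, applied with $w/\rho$ in place of $w$, shows that $\min_{\rho I^N}H\to0$. By Lemma 8 the same holds for binary tables. So there is $m^0\in\rho I^N$ with $|a(m^0)|=o_P(\sqrt N)$.

Next we prove a bound of Kashin type: for some $\kappa_0>0$, w.h.p.
$$\|\Xi^Ty\|_1\ge\kappa_0N|y|\qquad\text{for all }y\in\mathbb R^P.\tag{A5}$$
We use [22, Theorem 1.1]. It concerns an $N'\times P$ matrix, $N'\ge P$, with independent, identically distributed, centred subgaussian entries of unit variance. For every $\tau>0$, its least singular value is at most $\tau(\sqrt{N'}-\sqrt{P-1})$ with probability at most $(B\tau)^{N'-P+1}+e^{-N'/B}$.

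Since $\alpha<1$, there are therefore $\kappa_1,\kappa_2>0$ with the following property. Any fixed set of at least $(1+\alpha)N/2$ rows of $\Xi^T$ forms a matrix with least singular value at least $\kappa_1\sqrt N$, except with probability $2e^{-\kappa_2N}$. For small fixed $\delta>0$, a union bound shows that w.h.p. this holds for every way of deleting $\lceil\delta N\rceil$ rows.

Given $y$, delete the $\lceil\delta N\rceil$ entries of $\Xi^Ty$ of largest modulus. The remaining entries have modulus at most $\|\Xi^Ty\|_1/(\delta N)$. Hence
$$\kappa_1^2N|y|^2\le\|\Xi^Ty\|_1^2/(\delta N),$$
which is (A5).

The convex set $N^{-1/2}\,\Xi I^N$ has support function $N^{-1/2}\|\Xi^Ty\|_1$. By (A5) it contains the ball of radius $\kappa_0\sqrt N$ about the origin. Since $m^0+(1-\rho)I^N\subset I^N$, the set $a(I^N)$ contains the ball of radius $(1-\rho)\kappa_0\sqrt N$ about $a(m^0)$. This proves (iv) with $\kappa=(1-\rho)\kappa_0/2$. ∎
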